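# Equipartition of risk in $\ell_1$-regularized variance optimization with Gaussian returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The portfolio that minimizes the sample variance under an $\ell_1$ regularizer holds only some of the assets. We ask how its true, out-of-sample risk is divided among them. For $T$ independent observations of $N$ centered Gaussian returns with any nonsingular covariance matrix, the answer is an equipartition law. If the optimum has positive sample variance and holds $k$ assets, all long, then on average each carries exactly $1/(T+1)$ of the true variance, plus a part proportional to its weight. The risk shares thus interpolate between the capital shares and risk parity, with mixing weight $k/(T+1)$. With short positions, an exact law holds within the long and the short book. It holds across the books if the volatility replaces the variance and $k<T$. For a long-only optimum and non-negative correlations, the law predicts the share of a group of assets in a single sample to within $\epsilon$ with probability at least $1-2e^{-(T+1)\epsilon^2}$, whatever $N$ is. Finally, we treat independent assets of comparable volatility at the critical point $N/T=2$, given that the sample variance is positive. There the mixing weight tends to one, and we find the limit law of the capital placed in one nearly riskless asset. This asset takes over the portfolio only if its volatility is far below $N^{-3/4}$, against $N^{-1/2}$ under complete information.

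## 1. Introduction

This paper concerns the minimization of a portfolio variance estimated from $T$ observations of $N$ assets, under a budget constraint and an $\ell_1$ regularizer. The regularizer, which includes the ban on short positions as a limit, is a standard remedy for estimation error [3–5]. Kondor, Papp and Caccioli [1, 2] solved the problem for independent assets by the replica method, with $N,T\to\infty$ and $r=N/T$ fixed. They obtained the distribution of the weights, the fraction of eliminated assets and the total out-of-sample variance, and they found a phase transition at $r=2$.

Their solution says how much true risk the optimized portfolio has. We ask which assets carry it. The sample gives a simple answer: at a long-only optimum, each asset's share of the in-sample variance equals its share of the capital. We will show that this answer is biased, and that the bias has a form that does not involve the covariance matrix.

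Let the returns be Gaussian and the weights sum to one. Suppose that the optimum has positive sample variance and holds a set $S$ of $k$ assets, all long. Then the true risk share $c_i$ of a held asset satisfies

$$
\mathbb E[c_i\mid S]=\Big(1-\frac{k}{T+1}\Big)\,\mathbb E[w_i\mid S]+\frac{k}{T+1}\cdot\frac1k . \tag{1}
$$

Equal risk shares define the risk parity portfolio [6], which is usually proposed as an alternative to variance optimization. By (1), estimation noise moves the variance optimizer toward this alternative. We extend (1) to short positions, to single samples and to the vertices of the set of zero-variance portfolios. We also determine, at the transition, the outcome of the competition between a nearly riskless asset and the spurious zero modes, which is mentioned in [1, Sec. 3.2].

The closest earlier results concern either the unconstrained problem or the total risk. Without constraints, the estimated weights have an exact Student distribution [7, 8], and the underestimation of the total risk is well understood [9]. For convex-penalized regression with Gaussian design, Bellec [10, 11] estimates the total out-of-sample error and some global inner products through a correction for degrees of freedom. Recent work on one-factor markets determines which assets a long-only portfolio holds [12]. To our knowledge, the division of the true risk among the assets of a regularized sample optimum has not been determined for general covariances, either exactly or asymptotically.

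Several of our tools are borrowed. We compute the joint density of the optimizer and its subgradient, as Zhou [13] did for the lasso, and condition on the signs, as in [14]. The computation is of Kac–Rice type [15], and related face-by-face formulas are known for Gaussian polytopes [16]. The conditional law of the weights turns out to be a Gibbs distribution. We apply to it the classical proof of the equipartition theorem [17] and a finite change of variables of the kind used in [18].

The paper is organized as follows. Sec. 2 defines the problem. Sec. 3 states the joint density and derives the results from it, and Sec. 4 summarizes them. The density is derived in the Appendix.

## 2. Preliminaries

Let $X$ be a $T\times N$ matrix whose rows are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite. We write $\phi_\Sigma$ for the density of a row, and $\phi,\Phi$ for the standard normal density and distribution function. We minimize

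$$
\frac1p|Xw|^p+\kappa\,\ell(w)\quad\text{subject to}\quad\sum_iw_i=1,\qquad\text{where}\quad \ell(w)=\sum_i\max(-w_i,0). \tag{2}
$$

Here $p\in\{1,2\}$ and $0<\kappa\le\infty$. The value $\kappa=\infty$ bans short positions.

The case $p=2$ is the problem of [1]. There the weights are $Nw_i$ and the regularizer has slopes $\eta_1,\eta_2$, so the objective is $N^2|Xw|^2/T+N\eta_1+N(\eta_1+\eta_2)\ell(w)$. This corresponds to $\kappa=(\eta_1+\eta_2)/(2r)$. The case $p=1$ regularizes the volatility, as the square-root lasso does [19].

For a portfolio with $Xw\neq0$ put

$$
\theta=|Xw|,\qquad g=X^{\top}Xw/\theta,\qquad \delta=\kappa\,\theta^{1-p}.
$$

The portfolio is optimal if and only if, for some $\alpha$,

$$
g_i=\alpha\ \ (w_i>0),\qquad g_i=\alpha+\delta\ \ (w_i<0),\qquad \alpha\le g_i\le\alpha+\delta\ \ (w_i=0). \tag{3}
$$

Since $g\cdot w=\theta$, we have $\alpha=\theta+\delta\ell(w)$, which is read as $\alpha=\theta$ when there are no short positions. By (3), the two values of $p$ produce the same portfolios of positive sample variance, with the strength of the regularizer measured in different units.

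Let $\mathcal U$ be the event that some minimizer has $Xw\ne0$. If $p=2$ and a minimizer has $Xw=0$, the gradient of the first term of (2) vanishes there. That minimizer therefore minimizes $\ell$ and lies on the simplex. So for $p=2$, and also for $\kappa=\infty$, the event $\mathcal U$ fails exactly when the simplex meets $\ker X$. This is the flat phase of [1], and Wendel's theorem [20] gives in these cases

$$
\mathbb P(\mathcal U)=2^{-(N-1)}\sum_{j=0}^{T-1}\binom{N-1}{j}. \tag{4}
$$

The true variance of a portfolio is $R=R(w)=w^\top\Sigma w$. The true and the in-sample *risk shares* of asset $i$ are

$$
c_i=\frac{w_i(\Sigma w)_i}{R},\qquad \hat c_i=\frac{w_i(X^\top Xw)_i}{|Xw|^2}=\frac{w_ig_i}{\theta}.
$$

Each family sums to one. At an optimum without short positions, (3) gives $\hat c_i=w_i$. For a set $A$ of assets, $w_A$, $c_A$ and $\hat c_A$ denote sums over $A$.

Finally, $S$ is the set of assets held at the optimum, and

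$$
k=|S|,\qquad m=T+1-k .
$$

The quantities $q_0$, $n_0$ and $\Delta$ of [1] correspond to $NR$, $1-k/N$ and $k/(T-k)$.

## 3. Results for the risk shares under an $\ell_1$ constraint

We start from the following formula, which is proved in the Appendix. Here $\Sigma_S$ and $g_S$ are restrictions to $S$, and $dw$ is Lebesgue measure in any $k-1$ of the held weights.

**Proposition.** *Almost surely on $\mathcal U$, the minimizer is unique and $m\ge0$. Fix a sign pattern with support $S$. On the event that $\mathcal U$ occurs with this pattern, $(w,\theta,(g_j)_{j\notin S})$ has the density*

$$
2I_T\,\det\Sigma_S\;\frac{m+(p-1)Q}{m!}\;\theta^{T-k}\,R(w)^{-(T+1)/2}\,\phi_\Sigma(g) \tag{5}
$$

*on the set where $w$ has the given signs, $\theta>0$, and $\alpha<g_j<\alpha+\delta$ for $j\notin S$. In this formula $g_S$ is the function of $\theta$ and $\ell(w)$ given by (3), and*

$$
Q=(g_S-\theta\mathbf 1)^\top\Sigma_S^{-1}(g_S-\theta\mathbf 1),\qquad I_T=\int_0^\infty\rho^Te^{-\rho^2/2}d\rho .
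$$

Let $\mathcal G$ be the $\sigma$-field generated on $\mathcal U$ by the sign pattern and $g$. The law of $w$ given $\mathcal G$ can be read off from (5).

**(A) No short positions.** Here $g_S=\theta\mathbf 1$ and $Q=0$. So $w$ has density proportional to $R^{-(T+1)/2}$ on the simplex spanned by $S$.

**(B) $p=1$, with short positions.** Replace $\theta$ by $\alpha=\theta+\kappa\ell(w)$, a change of variables with Jacobian one. Then $w$ has density

$$
f(w)\propto(g\cdot w)^{T-k}R(w)^{-(T+1)/2} \tag{6}
$$

on the bounded polytope where it has the given signs and $g\cdot w=\alpha-\kappa\ell(w)>0$. Case (A) is also of this form, with $g\cdot w$ constant.

**(C) $p=2$, with short positions.** Now $g_S$ is equivalent to the pair $(\theta,\ell(w))$, so the totals of the long and the short book are fixed. The density of $w$ is proportional to $R^{-(T+1)/2}$ on the resulting product of two simplices.

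The flat phase supplies a fourth case.

**(D) Vertices of the flat phase.** The zero-variance portfolios on the simplex form a polytope. A vertex holds at most $T+1$ assets, because there are $T+1$ equality constraints. Almost surely it holds exactly $T+1$, because any $T$ columns of $X$ are linearly independent.

Fix $S$ with $|S|=T+1$. By rotational invariance of $X_S\Sigma_S^{-1/2}$, the kernel of $X_S$ is distributed as the line through $y\sim\mathcal N(0,\Sigma_S^{-1})$. The point $w$ where this line meets the budget plane has density proportional to $\int|\rho|^Te^{-\rho^2R(w)/2}d\rho$, hence to $R^{-(T+1)/2}$. It is a vertex exactly when its weights are positive. Given that $S$ supports a vertex, we therefore recover the law (A), now with $m=0$.

### 3.1 Equipartition of risk

**Theorem 1.** *Let $N$, $T$, $\Sigma$ and $\kappa$ be arbitrary, and let $i$ be a held asset. Statements (a)–(c) hold on $\mathcal U$.*

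*(a) If the optimum has no short positions, then*
$$
(T+1)\,\mathbb E[c_i\mid\mathcal G]=1+m\,\mathbb E[w_i\mid\mathcal G].
$$

*(b) If $p=1$ and $k<T$, then, with or without short positions,*
$$
(T+1)\,\mathbb E[c_i\mid\mathcal G]=1+\mathbb E\big[(T-k)\hat c_i+w_i\mid\mathcal G\big]. \tag{7}
$$

*(c) If $p=2$ and $L$ is the book, long or short, that contains $i$, then*
$$
\mathbb E\Big[c_i-\frac1{T+1}\,\Big|\,\mathcal G\Big]=\mathbb E\Big[\frac{w_i}{w_L}\Big(c_L-\frac{|L|}{T+1}\Big)\Big|\,\mathcal G\Big].
$$

*(d) Given that a fixed set $S\ni i$ supports a vertex of the zero-variance polytope, the expected risk share of $i$ at that vertex is $1/(T+1)$.*

*Proof.* Consider the vector field $V=w_i(e_i-w)$, which enlarges position $i$ and rescales the portfolio to keep the budget. It is tangent to the budget plane and to every facet $\{w_j=0\}$. On the $(k-1)$-dimensional plane,

$$
\operatorname{div}V=1-kw_i,\qquad V\cdot\nabla\log R=2(c_i-w_i),\qquad V\cdot\nabla\log(g\cdot w)=\hat c_i-w_i .
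$$

In case (B) there is one more facet, $\{g\cdot w=0\}$, and $f$ vanishes on it because $k<T$. So $fV$ has no flux through the boundary, and the divergence theorem gives

$$
\mathbb E\big[1-kw_i+(T-k)(\hat c_i-w_i)-(T+1)(c_i-w_i)\,\big|\,\mathcal G\big]=0 .
$$

This is (7). In cases (A) and (D) the term with $\hat c_i-w_i$ is absent, which gives (a) and (d). Without short positions, (b) and (c) both reduce to (a).

In case (C) use $V=w_i\big(e_i-\sum_{j\in L}w_je_j/w_L\big)$. This field preserves the totals of both books and is tangent to all facets. Its divergence is $1-|L|w_i/w_L$, and $V\cdot\nabla\log R=2(c_i-c_Lw_i/w_L)$. The divergence theorem now gives (c). ∎

The law (A) does not depend on $g$, so (a) is equivalent to (1). Every asset that survives the regularizer receives the same quantum $1/(T+1)$ of the true risk, whatever its volatility and correlations. Only the remainder is divided in the way the sample suggests.

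Part (d) depends on $X$ only through its kernel. It therefore remains true if each row is multiplied by a nonzero random factor, as it is for multivariate Student returns.

### 3.2 Comparison with complete information and with the replica solution

The two checks in this subsection are not used in the proofs. When $T\gg N$, the quantum is negligible and (7) says that true and in-sample shares agree on average, as they must.

For independent assets with volatilities $\sigma_i$ and no short positions, the replica weight of asset $i$ in [1] is distributed as $\sqrt{q_0r}\,(a_i+z)_+/\sigma_i$. Here $z$ is standard normal and $a_i\propto1/\sigma_i$. In terms of the functions $\Psi$ and $W$ of [1], this gives

$$
T\,\mathbb E c_i=\mathbb E(a_i+z)_+^2=2W(a_i)=\Phi(a_i)+a_i\Psi(a_i).
$$

The last equality serves in [1] to simplify the saddle point equations. Its first term is the probability that the asset is held, and its second is proportional to the mean weight. It is thus the limiting form of Theorem 1(a) for diagonal $\Sigma$. The order parameter $\Delta$, which diverges at the transition, is the ratio of the equally divided part of the risk to the rest.

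### 3.3 Risk shares in a single sample

An investor has only one sample, and the share of an individual asset fluctuates strongly. The share of a group can be predicted. Let $A\subseteq S$ be a group determined by the sign pattern, for example the held assets of one sector, or all short positions. Define

$$
D_A=c_A-\frac{|A|+(T-k)\hat c_A+w_A}{T+1},\qquad \gamma_A=\frac1R\sum_{i,j\in A}w_i\Sigma_{ij}w_j .
$$

The prediction subtracted from $c_A$ is computed from the sample alone. In case (D) we set $\hat c_A=w_A$, so that the prediction is $|A|/(T+1)$. The ratio $\gamma_A$ is at most the condition number of the correlation matrix, and hence at most one for independent assets.

**Theorem 2.** *(i) Suppose that all $\Sigma_{ij}\ge0$. Under the conditional laws (A) and (D), for every $\epsilon>0$,*
$$
\mathbb P(|D_A|\ge\epsilon)\le2e^{-(T+1)\epsilon^2}.
$$

*(ii) Let $\Sigma$ be arbitrary, $B\ge1$ and $0<\epsilon\le1$. Let $E$ be the event that $\mathcal U$ occurs, $k\le T$ and $\max(|w_A|,|\hat c_A|,\sqrt{\gamma_A})\le B$. Then*
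$$
\mathbb P\big(E,\ |D_A|\ge\epsilon\big)\le C\exp\Big(-\frac{(T+1)\epsilon^2}{16B^2}\Big),
$$
*with $C=2$ if $p=1$ or $\kappa=\infty$, and $C=48N^2T^2$ otherwise.*

Part (ii) covers the objective of [1] with short positions. On $E$ it determines the division of risk between the two books, which Theorem 1(c) leaves open, up to an error of order $B\sqrt{\log(NT)/T}$.

*Proof.* Multiply the weights in $A$ by $e^t$, and then divide all weights by $1+sw_A$, where $s=e^t-1$. On the set $\{1+sw_A>0\}$ this map $w\mapsto w'$ is injective and preserves signs. Its Jacobian is $J=e^{t|A|}(1+sw_A)^{-k}$. For the density (6), and likewise in cases (A) and (D),

$$
Y_t:=\frac{f(w')J}{f(w)}=\frac{e^{t|A|}\,(1+sw_A)\,(1+s\hat c_A)^{T-k}}{(1+2sc_A+s^2\gamma_A)^{(T+1)/2}} . \tag{8}
$$

This holds wherever $1+sw_A$ and $1+s\hat c_A$ are positive. By a change of variables, the conditional expectation of $Y_t$ over that set is at most one.

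*Part (i).* Here $\hat c_A=w_A\in[0,1]$, so $1+sw_A\ge e^{tw_A}$ by convexity. Moreover,

$$
1+2sc_A+s^2\gamma_A=\sum_{i,j}\frac{w_i\Sigma_{ij}w_j}{R}\,e^{t(1_A(i)+1_A(j))}.
$$

This is the moment generating function of a random variable with values in $[0,2]$ and mean $2c_A$. By Hoeffding's lemma [21] it is at most $e^{2tc_A+t^2/2}$. Hence

$$
\log Y_t\ge-(T+1)(tD_A+t^2/4),
$$

and Markov's inequality with $t=\pm2\epsilon$ proves (i).

*Part (ii), cases (A) and (B).* For $|t|\le1/(4B)$ we have $s^2\le\frac43t^2$ and $|s-t|\le\frac23t^2$. If $|a|\le B$, then $|sa|\le\frac13$ and

$$
\log(1+sa)\ge sa-s^2a^2\ge ta-2B^2t^2 .
$$

On $E$ we have $|c_A|\le\sqrt{\gamma_A}\le B$ by the Cauchy–Schwarz inequality, so

$$
\tfrac12\log(1+2sc_A+s^2\gamma_A)\le sc_A+\tfrac12s^2\gamma_A\le tc_A+2B^2t^2 .
$$

Thus $\log Y_t\ge-(T+1)(tD_A+4B^2t^2)$ on $E$. Markov's inequality with $t=\pm\epsilon/(8B^2)$ bounds the conditional probability by $2e_0$, where $e_0=\exp(-(T+1)\epsilon^2/(16B^2))$.

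*Part (ii), $p=2$ and $\kappa<\infty$.* In case (C) the totals of the books are frozen, so the map cannot be applied directly. We release them by randomizing the regularizer. Replace $\kappa$ by $\kappa e^\zeta$, where $\zeta$ is independent of $X$ and has density $\frac12e^{-|\zeta|}$.

Fix a pattern with short positions. At fixed $w$, the change of variables $(\theta,\zeta)\mapsto(\alpha,\log\delta)$ has Jacobian one. Given the pattern and $g$, but not $\zeta$, the density of $w$ is therefore proportional to (6) times

$$
(m+Q)\,e^{-|\log(\theta\delta/\kappa)|},\qquad\text{with }\theta=g\cdot w . \tag{9}
$$

On $E$, the map $w\mapsto w'$ multiplies $\theta$ by $1+s\hat c_A\in[\frac23,\frac43]$. So it multiplies the exponential in (9) by at least $\frac23$. To control $Q$, put $\Lambda=g^\top\Sigma^{-1}g\ge g_S^\top\Sigma_S^{-1}g_S$ and write

$$
g_S-\theta\mathbf 1=\frac{\theta}{\theta'}\,(g_S-\theta'\mathbf 1)+\Big(1-\frac\theta{\theta'}\Big)g_S .
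$$

This gives $Q\le(\frac32\sqrt{Q'}+\frac12\sqrt\Lambda)^2\le\frac52(Q'+\Lambda)$. Since $m\ge1$ on $E$, we get $m+Q\le\frac52(1+\Lambda)(m+Q')$.

The ratio of densities is thus at least $Y_t/(4(1+\Lambda))$, and the preceding argument bounds the conditional probability by $8(1+\Lambda)e_0$. Patterns without short positions obey the smaller bound $2e_0$. Also $\Lambda\le\operatorname{tr}(X\Sigma^{-1}X^\top)$, which has mean $NT$. Writing $P(\kappa)$ for the probability in the theorem, we obtain

$$
\int\tfrac12e^{-|\zeta|}P(\kappa e^{\zeta})\,d\zeta\le8(1+NT)\,e_0 . \tag{10}
$$

It remains to remove the randomization. The problems with data $(X,\kappa)$ and $(e^{-\zeta/2}X,e^{-\zeta}\kappa)$ have the same optimum and the same risk shares. For $\zeta\ge0$, the density of $e^{-\zeta/2}X$ is at most $e^{NT\zeta/2}$ times that of $X$. Hence $P(\kappa e^{-\zeta})\ge e^{-NT\zeta/2}P(\kappa)$, and the left side of (10) is at least $P(\kappa)/(2+NT)$. Finally, $8(1+NT)(2+NT)\le48N^2T^2$. ∎

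The constant in the exponent of (i) cannot be increased. In case (D) with independent assets and $|A|=k/2$, the share $c_A$ has the law $\mathrm{Beta}(k/4,k/4)$. So $\sqrt{T+1}\,D_A$ tends to a normal variable of variance $1/2$.

As an illustration, take non-negative correlations, $T=1000$ and a long-only optimum with 400 positions. Suppose that one sector accounts for 160 of them and for 10% of the capital. The sample attributes 10% of the risk to this sector, whereas the 95% interval from (i) is $22.0\%\pm6.1\%$.

### 3.4 The critical point with a nearly riskless asset

We return to the independent assets of [1] and allow the first volatility to be very small. Under complete information $w_1=\sigma_1^{-2}/\sum_i\sigma_i^{-2}$, so this asset takes all the capital once $\sigma_1\ll N^{-1/2}$.

Equipartition suggests a different scale at $r=2$. An asset with a finite share of the capital should have $c_1=\sigma_1^2w_1^2/R$ of order $m/T$. If $R$ is of order $1/N$ and $m$ is of order $\sqrt N$, this requires $\sigma_1$ of order $N^{-3/4}$. The next theorem confirms this heuristic.

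**Theorem 3.** *Let $p=2$ and let $\kappa\le\infty$ be bounded away from zero. Let $\Sigma=\operatorname{diag}(\sigma_i^2)$, where all $\sigma_i$ are uniformly bounded, $\sigma_2,\dots,\sigma_N$ are uniformly bounded away from zero, and $\frac1N\sum_{i\ge2}\sigma_i^{-1}\to1$. Suppose that, as $N\to\infty$,*

$$
\frac{2T-N}{\sqrt N}\to\tau\in\mathbb R,\qquad \frac{1}{N^{3/2}\sigma_1^2}\to\beta\in[0,\infty].
$$

*Let $\xi$ have the law $\mathcal N(\tau,1)$ conditioned to be positive. Conditionally on $\mathcal U$, the optimum has no short positions with probability tending to one, and*

$$
\Big(w_1,\ NR,\ \frac m{\sqrt N}\Big)\ \Rightarrow\ \Big(\omega,\ \pi(1-\omega)^2,\ \frac{\xi}{4-2\omega}\Big),\qquad \omega=1-\frac1{\sqrt{1+\pi\beta\xi}} . \tag{11}
$$

*Moreover, $c_A=|A|/k+O_{\mathbb P}(N^{-1/2})$ for each group $A\subseteq S$ determined by the sign pattern.*

*Proof.* We first treat $\kappa=\infty$.

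*Step 1: an exact representation.* For $\theta>0$ let $a_i=\theta/\sigma_i$ and $y_i=(a_i+z_i)_+/\sigma_i$, with independent standard normal $z_i$. Given $y$, let the $M_i$ be independent Poisson variables with means $\theta y_i$. Put $K=\#\{i:y_i>0\}$ and $M=\sum_iM_i$. We claim that, for measurable $F\ge0$,

$$
\mathbb E[F(w,\theta,m);\,\mathcal U]=\int_0^\infty\frac{2\,d\theta}{\theta}\ \mathbb E\Big[M\,F\Big(\frac{y}{\sum_iy_i},\theta,M\Big);\ K+M=T+1\Big]. \tag{12}
$$

In (5) write $I_TR^{-(T+1)/2}=\int_0^\infty\rho^Te^{-\rho^2R/2}d\rho$ and set $y=\rho w$, so that $dy=\rho^{k-1}d\rho\,dw$. Integrate over $g_j>\theta$ for $j\notin S$, and use

$$
\phi(a_i)\,e^{-\sigma_i^2y_i^2/2}=\phi(\sigma_iy_i-a_i)\,e^{-\theta y_i}.
$$

The density of $(y,\theta)$ becomes

$$
\frac{2m}{\theta}\cdot\frac{(\theta\rho)^me^{-\theta\rho}}{m!}\ \prod_{i\in S}\sigma_i\phi(\sigma_iy_i-a_i)\prod_{j\notin S}\Phi(-a_j),\qquad \rho=\sum_iy_i .
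$$

Summing over $S$ gives (12).

*Step 2: the integrand.* Put $\theta=x\theta_N$, where $x>0$ is fixed and $\theta_N=\min(N^{-1/2},\sigma_1N^{1/4})$. Define

$$
\mu=\frac{\min(1,\beta^{-1/2})}{\sqrt{2\pi}},\qquad\nu=\min(\beta,1),\qquad \xi(x)=4\mu x+2\nu x^2 .
$$

The constants $\mu$ and $\nu$ are not both zero, and $\nu/\mu^2=2\pi\beta$.

For $i\ge2$ we have

$$
\mathbb P(y_i>0,\,M_i=0)=\tfrac12e^{-a_i^2/2}\ge\Phi(-a_i)=\mathbb P(y_i=0).
$$

Independently for each $i$, select a part of the first event that has probability $\Phi(-a_i)$. Call $i$ *free* if this part occurs or if $y_i=0$. Let $n$ be the number of indices $i\ge2$ that are not free. Condition on $y_1$, on all the $M_i$ and on the set of free indices. Then

$$
K=1_{\{y_1>0\}}+n+\mathrm{Binomial}(N-1-n,\tfrac12).
$$

We have $a_1^2/\sqrt N\to\nu x^2$ and $\sum_{i\ge2}a_i/\sqrt{2\pi N}\to\mu x$, with $a_i=O(N^{-1/2})$ for $i\geq 2$. Chebyshev's inequality therefore gives the following limits in probability:

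$$
\frac{\theta y_1}{\sqrt N}\to\nu x^2,\qquad\frac{\sigma_1^2y_1^2}{N}\to0,\qquad\frac{M}{\sqrt N}\to\mu x+\nu x^2,\qquad\frac n{\sqrt N}\to2\mu x .
$$

Restrict to events of probability tending to one on which these four limits hold uniformly. There the conditional mean of $K+M$ is $N/2+\xi(x)\sqrt N/2+o(\sqrt N)$. By the de Moivre–Laplace local limit theorem, the conditional probability of $K+M=T+1$ is

$$
\big(2\phi(\tau-\xi(x))+o(1)\big)/\sqrt N .
$$

The sums $\sum_{i\ge2}y_i$ and $\sum_{i\ge2}\sigma_i^2y_i^2$ have variances $O(N)$, and their means are asymptotic to $N/\sqrt{2\pi}$ and $N/2$. They lie within $N^{9/10}$ of their means outside an event of probability $O(N^{-4/5})$. Since $M=O(\sqrt N)$ after our restriction, discarding this event changes the expectation in (12) by $o(1)$ for bounded $F$.

On the remaining event, the vector $O_N=(w_1,NR,m/\sqrt N,\theta/\theta_N)$, evaluated at $w=y/\sum_i y_i$ and $m=M$, converges uniformly to

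$$
O(x)=\big(\omega(x),\ \pi(1-\omega(x))^2,\ \mu x+\nu x^2,\ x\big),\qquad\omega(x)=\frac{\nu x}{\mu+\nu x}.
$$

*Step 3: the integral.* Let $F\ge0$ be bounded and continuous. Since $\frac4x(\mu x+\nu x^2)=\xi'(x)$, Fatou's lemma applied to (12) yields

$$
\liminf_{N\to\infty}\mathbb E[F(O_N);\,\mathcal U]\ge\int_0^\infty F(O(x))\,\phi(\tau-\xi(x))\,\xi'(x)\,dx .
$$

For $F=1$ the right side is $\Phi(\tau)$, which equals $\lim\mathbb P(\mathcal U)$ by (4). Applying the inequality also to $\sup F-F$ therefore turns it into convergence. The identities

$$
(\mu+\nu x)^2=\mu^2+\nu\xi/2,\qquad \xi=(4-2\omega)(\mu x+\nu x^2)
$$

put the limit in the form (11).

*Step 4: finite $\kappa$.* The event $\mathcal U$ does not depend on $\kappa$. By (3), the no-short optimum also solves the regularized problem if $g_j-\theta\le\kappa/\theta$ for all $j\notin S$.

By (5), given $S$ and $\theta$, each such $g_j$ is a $\mathcal N(0,\sigma_j^2)$ variable conditioned to exceed $\theta$. Its overshoot exceeds $u\geq 0$ with probability at most $e^{-u^2/(2\sigma_j^2)}$. So the largest overshoot is $O_{\mathbb P}(\sqrt{\log N})$, while Step 3 gives $\theta=O_{\mathbb P}(N^{-1/2})$. The two optima therefore coincide with probability tending to one.

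The statement about $c_A$ now follows from Theorem 2(i) and $m=O_{\mathbb P}(\sqrt N)$. ∎

For $\beta=0$ we recover the critical value $q_0=\pi$ of [1]. For $0<\beta<\infty$, both $w_1$ and the out-of-sample variance remain random in the limit. In the whole range $N^{-3/4}\ll\sigma_1\ll N^{-1/2}$, the true optimum invests asymptotically everything in the safe asset, while the estimated optimum invests asymptotically nothing in it.

## 4. Summary

We have determined how the true risk of an $\ell_1$-regularized minimum variance portfolio is divided among its assets, for Gaussian returns with arbitrary covariance. On average each held asset carries a fixed quantum $1/(T+1)$. At a long-only optimum with positive sample variance, the rest follows the capital. The correction to the in-sample risk shares requires only a count of positions, and under the conditions of Theorem 2 it is accurate for groups in a single sample.

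This gives the transition at $r=2$ a further meaning. For independent assets it is the point where the quanta use up all the risk, so that groups of held assets carry risk in proportion to their size. A nearly riskless asset then needs a volatility of order $N^{-3/4}$ or less to attract a finite share of the capital.

The exact identities on $\mathcal U$ use Gaussian, serially independent returns. For $p=2$, the division between the long and the short book is obtained only up to the error in Theorem 2(ii). In the flat phase our result concerns a vertex with a given support, and it does not describe the point that a particular solver selects.

## Appendix. Derivation of the joint density

Fix a sign pattern, and label the assets so that asset 1 is long. Let $x_i$ be the columns of $X$ and put $d=k-1$. Let $Z$ be the $T\times d$ matrix with columns $x_i-x_1$ for $i\in S\setminus\{1\}$, and let $u\in\mathbb R^d$ collect the corresponding weights. Then $h=Xw=x_1+Zu$.

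For $h\ne0$ write

$$
\theta=|h|,\qquad \mathbf n=h/\theta,\qquad b=Z^\top\mathbf n,\qquad Z=\mathbf nb^\top+Z_\perp .
$$

Thus $b_i=g_i-g_1$. The equalities in (3) say that $G:=\theta^{p-1}b$ equals a fixed vector $G_0$, whose entries are $\kappa$ on short positions and $0$ on long ones. As a function of $u$, $G$ is the gradient of the convex function $|x_1+Zu|^p/p$. The Hessian of this function is

$$
H=\theta^{p-2}\big(Z_\perp^\top Z_\perp+(p-1)bb^\top\big).
$$

**Uniqueness.** The change of coordinates $(u,x_1,Z)\mapsto(u,h,Z)$ preserves volume, and $\partial G/\partial b=\theta^{p-1}I$ at fixed $h$. Hence $\mathcal M=\{h\ne0,\ G=G_0\}$ is a smooth manifold of dimension $Tk$.

The projection of $\mathcal M$ to $(x_1,Z)$ is singular exactly where $\det H=0$. By Sard's theorem, almost no sample has a stationary point with $h\neq0$ and singular $H$. Where $H$ is nonsingular, convexity makes the stationary point unique, so the projection is injective there. Given the columns in $S$, each $g_j=x_j\cdot\mathbf n$ with $j\notin S$ has a continuous law. The inequalities in (3) are therefore almost surely strict. These statements hold for all of the finitely many patterns at once.

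Now let $w$ be a minimizer with $Xw\ne0$. By strictness, the objective has a positive derivative in every feasible direction that opens a new position. Along the other directions it has the positive definite Hessian $H$. So $w$ is the only minimizer.

**Change of variables.** Consider the measure on $\mathcal M$ obtained by dividing Lebesgue measure by $dG$, as in the coarea formula. In the coordinates $(x_1,Z)$ it equals $dx_1\,dZ/\det H$. In the coordinates $(u,h,Z_\perp)$ it equals $\theta^{-(p-1)d}\,du\,dh\,dZ_\perp$. Equating the two gives

$$
dx_1\,dZ=\theta^{-d}\det\big(Z_\perp^\top Z_\perp+(p-1)bb^\top\big)\,du\,dh\,dZ_\perp . \tag{13}
$$

For $j\notin S$ we split $dx_j=dg_j\,dx_{j\perp}$ along and across $\mathbf n$. The remaining conditions of optimality are the signs of $w$ and the inequalities for the $g_j$. They define the domain stated in the Proposition.

**Gaussian integration.** Express $X$ in an orthonormal basis of $\mathbb R^T$ that starts with $\mathbf n$. The first row is then $g$, and it contributes the factor $\phi_\Sigma(g)$. Each of the other $T-1$ rows $v$ satisfies $w\cdot v=0$. It is parametrized by $\bar v=(v_i-v_1)_{i\in S\setminus\{1\}}$, which is a row of $Z_\perp$, and by $(v_j)_{j\notin S}$.

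Since $w\cdot v=v_1+u\cdot\bar v$, the map $v\mapsto(w\cdot v,\bar v,(v_j)_{j\notin S})$ preserves volume. Integrating over one row therefore gives $(2\pi R)^{-1/2}$, the density of $w\cdot v$ at zero, times an expectation conditional on $w\cdot v=0$.

Let $\Gamma$ be the conditional covariance of $\bar v$. The same volume-preserving map, restricted to $S$, shows that

$$
\det\Gamma=\frac{\det\Sigma_S}{R},\qquad \bar v^\top\Gamma^{-1}\bar v=v_S^\top\Sigma_S^{-1}v_S\quad\text{whenever } w\cdot v=0 .
$$

Taking $v_S=g_S-\theta\mathbf 1$ gives $b^\top\Gamma^{-1}b=Q$.

The Gram determinant of $j$ independent standard Gaussian vectors in $\mathbb R^{T-1}$ has mean $(T-1)_j=(T-1)(T-2)\cdots(T-j)$. For $d\geq1$, whiten by $\Gamma^{-1/2}$ and rotate $\Gamma^{-1/2}b$ onto a coordinate axis. This gives

$$
\mathbb E\det\big(Z_\perp^\top Z_\perp+(p-1)bb^\top\big)=\frac{\det\Sigma_S}{R}\Big[(T-1)_d+(p-1)(T-1)_{d-1}\,Q\Big].
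$$

The bracket vanishes if $m<0$. Otherwise it equals $(T-1)!\,(m+(p-1)Q)/m!$, and this expression is also correct for $d=0$, where $Q=0$.

Nothing now depends on the direction of $h$, so $dh$ may be replaced by $2\pi^{T/2}\theta^{T-1}d\theta/\Gamma(T/2)$, where $\Gamma(\cdot)$ is the gamma function. The powers of $\theta$ combine to $\theta^{T-k}$ and those of $R$ to $R^{-(T+1)/2}$. By the duplication formula, the constant is

$$
\frac{2\pi^{T/2}\,(T-1)!}{\Gamma(T/2)\,(2\pi)^{(T-1)/2}}=2^{(T+1)/2}\,\Gamma\Big(\frac{T+1}2\Big)=2I_T .
$$

This proves (5). ∎
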